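# Variable selection in multivariate linear regression with a fixed sample size: when the dimension alone gives consistency, and what non-normality costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of explanatory variables when the sample size $n$ and the number $k<n$ of candidates are fixed and only the number $p$ of responses diverges. The error covariance matrix $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$, is unknown and arbitrary. We consider all rules that discard redundant variables with probability tending to one for every $\Sigma$. We ask when such a rule can find a variable with coefficient vector $\theta$, uniformly over rotations of the responses, enlargements of $\theta$ and the values of the other coefficients. This is possible if and only if $\theta'(\Sigma+\rho I)^{-1}\theta\to\infty$, for an explicit $\rho$. For normal errors and every design of full rank, $\rho=(\sum_{a\ge n-k}\lambda_a^2)^{1/2}$. For i.i.d. errors whose standardized low-dimensional marginals have bounded densities, and almost every design,

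$$\rho=\min\Big\{\Big(\sum_{a\ge n-k-d_n}\lambda_a^2\Big)^{1/2},\ \sum_{a\ge n-k}\lambda_a\Big\},\qquad d_n=\Big\lfloor\frac{\sqrt{8n+9}-3}{2}\Big\rfloor,$$

where the first term is omitted if $n-k\le d_n$. We construct criteria that attain both boundaries without estimating the number of spiked eigenvalues.

*Key words and phrases.* Fixed sample size, Ledermann bound, Multivariate linear regression, Non-normality, Selection consistency, Strongly spiked model.

## 1. Introduction

Consider the multivariate linear regression

$$Y=X\Theta+\mathcal E,$$

where $Y$ is an $n\times p$ response matrix, $X=(x_1,\dots,x_k)$ is a non-stochastic matrix of rank $k<n$, and $\Theta=(\theta_1,\dots,\theta_k)'$. The rows of $\mathcal E$ are i.i.d. with mean zero and covariance matrix $\Sigma$. The aim is to recover $j_*=\{\ell:\theta_\ell\ne0\}$.

Consistency of AIC-type and $C_p$-type criteria for large $p<n$ was studied by Fujikoshi *et al.* (2014) and Yanagihara *et al.* (2015). Oda and Yanagihara (2020) and Bai *et al.* (2025) treated many explanatory variables, and Katayama and Imori (2014) allowed $p>n$. Oda (2020) proved consistency of scalar-type and ridge-type generalized $C_p$ criteria under non-normality, with no restriction on $p$. All these results let $n\to\infty$.

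Oda (2020, section 5) then asked whether $p$ can play the role of a sample size, since $\mathrm{vec}(Y)$ has $np$ entries. For his criteria a large $p$ helps under a sphericity condition on $\Sigma$, but need not help otherwise. He left strongly spiked covariance matrices for future work. We settle the strongest form of this question, in which $n$ does not grow at all.

The closest earlier results concern mean tests and factor models. Aoshima and Yata (2018) removed strong spikes as $n\to\infty$. Wang (2026) obtained known-covariance power in spiked normal models by using negative weights, and treated unequal scales through off-diagonal inner products. His power theorems also let $n\to\infty$. For fixed $n$, Ishii *et al.* (2019) calibrated mean tests under a strongly spiked model. Li (2022) gave a test for $n\ge3$ under independent components and $\mathrm{tr}(\Sigma^4)=o(\{\mathrm{tr}(\Sigma^2)\}^2)$. Fortin *et al.* (2023) tested the number of factors in short panels. We know of no earlier necessary and sufficient condition for consistency at fixed $n$ with arbitrary $\Sigma$.

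We obtain such a condition for normal errors and every design (Theorems 1 and 2). Our main result is the corresponding condition for non-normal errors with bounded marginal densities and almost every design (Theorems 3 and 4). Necessity is proved among all rules that discard redundant variables for every $\Sigma$, with the other coefficients unrestricted.

For example, suppose that $\Sigma$ has $r$ eigenvalues of order $p$ and that the others are of order one. Suppose also that $\theta_\ell$ and its component orthogonal to the spikes have squared lengths of order $p$. Put $d=n-k-r$. Then, in the above sense, variable $\ell$ can be found exactly when

$$d\ge1\quad\text{(normal errors)},\qquad d\ge1\ \text{ and }\ \frac{d(d+1)}2>k+r\quad\text{(non-normal errors)}.$$

Non-normality therefore costs about $\sqrt{2(k+r)}$ observations.

Section 2 gives the criteria and assumptions, section 3 the results, and section 4 examples. Section 5 discusses the scope of the results. The proofs are in the Appendix.

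## 2. Preliminaries

### 2.1. Models and Criteria

Throughout, $n$, $k$ and $X$ are fixed and $p\to\infty$. The matrices $\Theta$ and $\Sigma\succ0$ and the error distribution may depend on $p$. Constants may depend on $X$. We write $V\gtrsim_P c$ for $c/V=O_P(1)$.

For a positive semidefinite $C$ with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, put $\sigma_a(C)=(\sum_{i\ge a}\gamma_i^2)^{1/2}$, with $\sigma_a(C)=\infty$ for $a\le0$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and define

$$\nu=n-k,\qquad N=\nu+1,\qquad d_n=\max\{d\in\mathbb N:d(d+3)/2\le n\},\qquad m=\nu-d_n,$$

$$\sigma_a=\sigma_a(\Sigma),\qquad \tau=\sum_{a\ge\nu}\lambda_a,\qquad \rho_1=\sigma_\nu,\qquad \rho_2=\min\{\sigma_m,\tau\}.$$

The strength of variable $\ell$ is measured by $\delta_\ell^2(\rho)=\theta_\ell'(\Sigma+\rho I)^{-1}\theta_\ell$.

We decide on each variable separately, as in Zhao *et al.* (1986). Fix $\ell$, write $x=x_\ell$, and let $X_-$ consist of the other columns of $X$. Let $Q$ ($n\times N$) and $R$ ($n\times\nu$) have orthonormal columns spanning the orthogonal complements of $X_-$ and $X$, respectively. Put

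$$u=Q'x\ne0,\qquad Z=Q'Y=u\theta_\ell'+Q'\mathcal E,\qquad G=ZZ'.$$

We use three statistics. A ratio with zero denominator is read as $\infty$. Let $\hat o$ be a unit eigenvector for the least eigenvalue of $G$, and let $e_\nu(G)$ be the $\nu$-th elementary symmetric function of the eigenvalues of $G$. The first two statistics are

$$T^E_\ell=\frac{\|u\|^2}{(u'\hat o)^2},\qquad T^W_\ell=\frac{e_\nu(G)}{\det(R'YY'R)}.$$

The vector $\hat o$ is the one used in total least squares (Golub and Van Loan, 1980). The statistic $T^W_\ell$ is an analogue of Wilks' ratio that is defined for $p>n$.

The third statistic uses polynomials akin to the tetrads and pentads of factor analysis (Drton *et al.*, 2007). An *invariant of order $q\ge1$* is a non-zero real polynomial $\Psi(G,v)$ in a symmetric $N\times N$ matrix $G$ and a vector $v\in\mathbb R^N$, homogeneous in $G$, such that

$$\Psi(G+Q'\Delta Q+tvv',v)=\Psi(G,v)\quad\text{for all diagonal }\Delta\text{ and real }t,\tag{1}$$

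$$\Psi(G,v)=0\quad\text{for all }G\succeq0\text{ of rank less than }q.\tag{2}$$

Using multi-indices $\kappa$, expand

$$\Psi\Big(\sum_as_a\phi_a\phi_a',\,v\Big)=\sum_\kappa s^\kappa\,\psi_\kappa(\phi_1,\phi_2,\dots;v),\qquad \mathcal K=\{\kappa:\psi_\kappa\not\equiv0\}.\tag{3}$$

For a fixed vector $v_0$, call $(\Psi,v_0)$ *admissible* if, for each $\kappa\in\mathcal K$, neither $\psi_\kappa(\phi_1,\phi_2,\dots;u)$ nor $\psi_\kappa(u,\phi_2,\dots;v_0)$ vanishes identically. For an admissible pair, put

$$T^P_\ell=\left|\frac{\Psi(G,v_0)}{\Psi(G,u)}\right|^3.$$

This statistic compares the actual variable $u$ with a decoy $v_0$. Unless stated otherwise we take $q=m$, and we set $T_\ell^P=0$ if $m\le0$. For a threshold $\alpha$, define

$$\hat j_1=\{\ell:T^E_\ell>\alpha\},\qquad \hat j_2=\{\ell:\max(T^W_\ell,T^P_\ell)>\alpha\}.$$

### 2.2. Assumptions for Consistency

Write $\mathcal E=U\Sigma^{1/2}$, where the rows $\zeta_i'$ of $U$ are i.i.d. with mean zero and identity covariance matrix.

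**A1.** $\zeta_1$ is normal.

**A2.** There is a constant $K$, not depending on $p$, such that $V'\zeta_1$ has a density bounded by $K$ whenever $V$ consists of at most $n-1$ orthonormal columns.

**A3.** For every $\ell$, the following hold.

(a) If $m\ge1$, there is an admissible pair of order $m$.

(b) For almost every $n\times\max(m,0)$ matrix $F$, the only symmetric $S$ with zero diagonal, $SX_-=0$, $SF=0$ and $x'Sx=0$ is $S=0$.

Assumption A2 involves no moments beyond the second. It holds for the normal, contaminated normal and multivariate $t$ distributions. It also holds for independent components with uniformly bounded densities (Rudelson and Vershynin, 2015). Hence it covers the four distributions simulated in Oda (2020). Assumption A3 concerns only the design and is generic (see Appendix A).

**Lemma 1.** *Assumption A3 holds for Lebesgue-almost every $X$. It also holds for almost every $X$ whose first column is $1_n$, and for $X=1_n$.*

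To state necessary conditions we need two definitions. A *rule* is any sequence of measurable, possibly randomized, maps $Y\mapsto\hat j$. It is *safe* under A1 (or A2) if $P(\hat j\subset j_*)\to1$ for every sequence of models satisfying that assumption.

A *profile* specifies, for each $p$, numbers $\lambda_1\ge\dots\ge\lambda_p>0$ and $\mu_1,\dots,\mu_p$. A sequence of models *dominates* the profile at $\ell$ if, for each $p$, there is an orthonormal basis $o_1,\dots,o_p$ with

$$\Sigma o_a=\lambda_ao_a,\qquad |o_a'\theta_\ell|\ge|\mu_a|\qquad(a=1,\dots,p).$$

The other coefficient vectors are unrestricted. Variable $\ell$ is *detectable* at the profile under A1 (or A2) if some safe rule has $P(\ell\in\hat j)\to1$ for all dominating sequences satisfying that assumption. The rule may be tailored to the profile. For a profile we write

$$\delta^2(\rho)=\sum_a\frac{\mu_a^2}{\lambda_a+\rho}.$$

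## 3. Main Results

### 3.1. Conditions for Consistency under Normality

We begin with the orders of $T^E_\ell$ (see Appendix B).

**Lemma 2.** *Suppose that A1 holds. If $\theta_\ell=0$ and $p\ge N$, then $1/T^E_\ell\sim\mathrm{Beta}(1/2,\nu/2)$. In general, $T^E_\ell\gtrsim_P\delta_\ell^2(\rho_1)$.*

Since $k$ is fixed, the next theorem follows at once.

**Theorem 1.** *Suppose that A1 holds and $\alpha\to\infty$. Then $\hat j_1$ is safe. If also $\alpha/\min_{\ell\in j_*}\delta_\ell^2(\rho_1)\to0$, then $P(\hat j_1=j_*)\to1$.*

No safe rule can do with a weaker signal (see Appendix F).

**Theorem 2.** *Under A1, variable $\ell$ is detectable at a profile if and only if $\delta(\rho_1)\to\infty$. If this condition fails, every safe rule has $\liminf P(\ell\in\hat j)=0$ for some dominating sequence of normal models.*

### 3.2. Conditions for Consistency under Non-normality

For normal errors, many small eigenvalues add nearly a multiple of the identity to $YY'$ (Hall *et al.*, 2005). This does not move the eigenvectors of $G$. For non-normal errors they may add a random diagonal matrix instead (Yata and Aoshima, 2012). A signal can then be found in two ways. The first is for it to exceed this diagonal noise (see Appendix C).

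**Lemma 3.** *Suppose that A2 holds. If $\theta_\ell=0$, then $T^W_\ell=O_P(1)$. In general, $T^W_\ell\gtrsim_P\delta_\ell^2(\tau)$.*

The second is to discard the diagonal, as Chen and Qin (2010) did for mean tests. What remains is contiguous to its normal counterpart, whatever $\Theta$ and $\Sigma$ are (see Appendix D).

**Lemma 4.** *Suppose that A2 holds and $p\ge n$. Let $H$ be the off-diagonal part of $YY'$, and let $P_0$ refer to normal errors with the same $\Theta$ and $\Sigma$. For each $\epsilon>0$ there is $\epsilon'>0$, depending only on $\epsilon$, $n$ and $K$, such that $P_0(H\in B)\le\epsilon'$ implies $P(H\in B)\le\epsilon$ for every Borel set $B$.*

By (1), $T_\ell^P$ is a function of $H$. Its orders are as follows (see Appendix E).

**Lemma 5.** *Suppose that A2 holds and that $T^P_\ell$ is built from an admissible pair of any order $q$. If $\theta_\ell=0$, then $T^P_\ell=O_P(1)$. If $\delta_\ell(\sigma_q)\to\infty$, then $T^P_\ell\gtrsim_P\delta_\ell^2(\sigma_q)$.*

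Apply Lemmas 3 and 5 along the subsequences on which $\rho_2=\tau$ and $\rho_2=\sigma_m$, respectively. This gives the following theorem.

**Theorem 3.** *Suppose that A2 and A3 hold and $\alpha\to\infty$. Then $\hat j_2$ is safe. If also $\alpha/\min_{\ell\in j_*}\delta_\ell^2(\rho_2)\to0$, then $P(\hat j_2=j_*)\to1$.*

The main theorem says that these two ways exhaust what is possible (see Appendix F).

**Theorem 4.** *Suppose that $X$ satisfies A3. Under A2, variable $\ell$ is detectable at a profile if and only if $\delta(\rho_2)\to\infty$. If this condition fails, every safe rule has $\liminf P(\ell\in\hat j)=0$ for some dominating sequence satisfying A2.*

The number $d_n$ arises from a parameter count of the kind made by Ledermann (1937). Projecting out $X_-$ and the scores of $r$ spikes leaves a symmetric matrix of order $d+1$, where $d=n-k-r$. The unknown diagonal and the signal supply $n+1$ parameters. A testable relation remains when $\binom{d+2}2>n+1$, that is, when $d>d_n$. Theorems 3 and 4 show that this count governs every spectrum, including those without eigenvalue gaps.

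## 4. Examples

### 4.1. The Strongly Spiked Model

**Corollary 1.** *Let $r\ge0$ be fixed. Suppose that $\lambda_a\asymp p$ for $a\le r$ and $\lambda_a\asymp1$ uniformly for $a>r$. Suppose also that $\sum_a\mu_a^2=O(p)$ and $p^{-1/2}\sum_{a>r}\mu_a^2\to\infty$. Put $d=n-k-r$.*

(i) *Under A1, the variable is detectable if and only if $d\ge1$.*

(ii) *Under A2 and A3, it is detectable if and only if $d\ge1$ and $d(d+1)/2>k+r$.*

*Proof.* We have $\tau\asymp p$, $\sigma_a\asymp p$ for $1\le a\le r$, and $\sigma_a\asymp\sqrt p$ for fixed $a>r$. Moreover, $\delta(\rho)$ is bounded for $\rho\asymp p$ and diverges for $\rho\asymp\sqrt p$. The conditions are therefore $\nu>r$ and $m>r$, respectively. The latter means $d\ge1$ and $d(d+3)/2>n=k+r+d$. □

The exchangeable model simulated in Oda (2020) has $r=1$ and $k=10$, and its coefficients satisfy $\sum_{a>1}\mu_a^2\asymp p$. For a generic design, the least sample size is thus 12 under normality and 16 under non-normality. From these sizes on, our criteria with $\alpha=\log p$ are consistent, although sphericity fails.

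### 4.2. Explicit Invariants

For the one-sample problem with $n=4$ we have $m=2$ and $Q=I$. An invariant of order two is

$$\Psi(G,v)=\det\begin{pmatrix}1&G_{12}v_3v_4+G_{34}v_1v_2&G_{12}G_{34}\\1&G_{13}v_2v_4+G_{24}v_1v_3&G_{13}G_{24}\\1&G_{14}v_2v_3+G_{23}v_1v_4&G_{14}G_{23}\end{pmatrix}.$$

Indeed, adding $tvv'$ acts by column operations, and the last column is constant when $G$ has rank one.

With about twice as many observations, there is a closed formula that needs no genericity. Let $I$ and $J$ be disjoint sets of $k+q$ and $k+q-1$ rows such that $X_I$ and $X_J$ have rank $k$. For a symmetric $n\times n$ matrix $M$ and $y\in\mathbb R^n$, put

$$\Psi(Q'MQ,Q'y)=\det\begin{pmatrix}M_{IJ}&(X_-)_I&y_I\\(X_-)_J'&0&0\end{pmatrix}.$$

Row and column operations show that this is well defined and is an invariant of order $q$. The elements of $\mathcal K$ consist of $q$ ones, and

$$\psi_{(1,\dots,1)}=\pm\det(X_-,y,\phi_1,\dots,\phi_q)_I\,\det(X_-,\phi_1,\dots,\phi_q)_J.$$

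Hence almost every $v_0$ is admissible, and Theorem 3 holds without A3 if $\rho_2$ is replaced by $\min\{\sigma_q,\tau\}$. This covers, for instance, one-way layouts that can be split in this way.

## 5. Conclusions and Discussions

The dimension can replace the sample size exactly when a ridge-regularized Mahalanobis distance diverges. The ridge is the Frobenius norm of the part of $\Sigma$ that the sample cannot remove. Normal data can remove $n-k-1$ eigenvalues, however large. Non-normal data can remove $d_n\sim\sqrt{2n}$ fewer, unless the signal exceeds the remaining trace.

The results have three limitations. First, for designs violating A3 we have only sufficient conditions under non-normality. Second, the lower bounds use safety at a rank-one perturbation of $\Sigma$ and leave the other coefficients unrestricted. They do not cover rules that are told the number of spikes or a bound on $\Theta$. Third, the invariant of the optimal order comes from a dimension count and may have high degree. We have not studied its numerical behavior at moderate $p$.

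## Appendix

### A. Proof of Lemma 1

Let $m\ge1$ and $M=\binom{N+1}2-n-1$. Over the field of rational functions of $v$, choose independent linear forms $L_1,\dots,L_M$ on the symmetric matrices that vanish at $vv'$ and at every $Q'\Delta Q$.

A positive semidefinite matrix of rank less than $m$ equals $FF'$ for a lower trapezoidal $N\times(m-1)$ matrix $F$. Such an $F$ has $\binom{N+1}2-\binom{d_n+3}2$ free entries. This is less than $M$, because

$$\binom{d_n+3}2=\frac{(d_n+1)(d_n+4)}2+1>n+1.$$

The quadratic forms $L_i(FF')$ therefore satisfy a non-zero homogeneous algebraic relation $\Phi$. Clearing denominators in $\Phi(L_1(G),\dots,L_M(G))$ gives an invariant of order $m$ that depends only on $X_-$.

Up to relabelling $\phi_2,\phi_3,\dots$, there are finitely many $\psi_\kappa$. So admissibility holds for almost every $(u,v_0)$. The designs satisfying A3(a) form a countable union of semialgebraic sets, and Fubini's theorem shows that its complement is null.

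Condition A3(b) says that a linear system in $S$, with coefficients polynomial in $(X,F)$, has full column rank. It suffices to exhibit one such $(X,F)$. Put $c=N-\max(m,0)\le d_n+1$, so that $\binom{c+1}2\le n+1$. Choose $w_0,\dots,w_n\in\mathbb R^c$ to include all coordinate vectors and all sums of two distinct ones, with the coordinate vectors among $w_1,\dots,w_n$. Let $V=(w_1,\dots,w_n)'$, let $(X_-,F)$ be a basis of $\ker V'$, and choose $x$ with $V'x=w_0$. Any solution has the form $S=V\bar SV'$ with $w_i'\bar Sw_i=0$ for all $i$. Hence $S=0$.

Finally, multiplying the rows of $X$ by non-zero constants preserves A3, since it amounts to a linear change of coordinates that preserves diagonal matrices. Normalizing the first column gives the last two assertions. □

### B. Proof of Lemma 2

If $\theta_\ell=0$, then $G$ has an orthogonally invariant density. So $\pm\hat o$ is uniform on the sphere, which gives the beta law.

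In general, rotate so that $\Sigma$ is diagonal, and write $\theta_\ell=(\mu_a)$ and $\rho=\rho_1$. The columns of $Z$ are $z_a=\mu_au+\sqrt{\lambda_a}g_a$, with independent standard normal vectors $g_a$. With $s=\sum_{a\ge\nu}\mu_a^2$,

$$G=\sum_{a<\nu}z_az_a'+suu'+u\xi'+\xi u'+\tau I+B,\qquad\|\xi\|=O_P(\sqrt{s\rho}),\quad\|B\|=O_P(\rho).$$

Some unit vector is orthogonal to $u,g_1,\dots,g_{\nu-1}$. Hence the least eigenvalue of $G$ is at most $\tau+\|B\|$. For $c=u'\hat o$ this gives

$$\sum_{a<\nu}(z_a'\hat o)^2+sc^2\le2|c|\|\xi\|+2\|B\|\le\frac{sc^2}2+O_P(\rho).$$

Thus $sc^2=O_P(\rho)$, and $c^2\mu_a^2=O_P(\lambda_a+\rho)$ for $a<\nu$. It follows that $c^2\delta_\ell^2(\rho)=O_P(1)$. □

### C. Proof of Lemma 3

We use the following fact. Let $\eta_A\ge0$ satisfy $P(\eta_A\le t)\le\epsilon$ for all $A$, and let $\pi_A$ be probability weights. Markov's inequality for $\sum_A\pi_A1\{\eta_A\le t\}$ gives

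$$P\Big(\sum_A\pi_A\eta_A\le t/2\Big)\le2\epsilon.\tag{C.1}$$

Assumption A2 is rotation invariant, so we take $\Sigma$ diagonal and write $\theta_\ell=(\mu_a)$. For a set $A$ of $\nu$ columns, put

$$\lambda^A=\prod_{a\in A}\lambda_a,\quad t_A=(\mu_a/\sqrt{\lambda_a})_{a\in A},\quad B_A=R'U_A,\quad M_A=ut_A'+Q'U_A.$$

By the Cauchy–Binet formula,

$$\det(R'YY'R)=\sum_A\lambda^A\det(B_A)^2,\qquad e_\nu(G)=\sum_A\lambda^A\det(M_A'M_A).$$

Every minor of $U$ of order $\nu$ has second moment $\nu!$. Hence the first sum is $O_P(e_\nu(\lambda))$, and so is the second if $\theta_\ell=0$.

The matrices $U_A$ are tight and have densities bounded by $K^n$. So the least singular value $s_A$ of $B_A$ satisfies $\sup_{p,A}P(s_A\le t)\to0$ as $t\to0$. By (C.1), the first sum is $\gtrsim_Pe_\nu(\lambda)$. This proves the first assertion.

Next, $M_A'M_A=B_A'B_A+c_Ac_A'$, where $c_A=M_A'u/\|u\|=\|u\|t_A+O_P(1)$. Therefore, uniformly in $A$,

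$$\det(M_A'M_A)\ge s_A^{2\nu-2}(s_A^2+\|c_A\|^2)\gtrsim_P1+\|t_A\|^2.$$

Let $\lambda_{-a}$ denote the eigenvalues with $\lambda_a$ omitted. By (C.1),

$$e_\nu(G)\gtrsim_P\sum_A\lambda^A\|t_A\|^2=\sum_a\mu_a^2\,e_{\nu-1}(\lambda_{-a}).$$

Every set of $\nu$ indices contains one that is at least $\nu$. Hence

$$e_\nu(\lambda)=\lambda_ae_{\nu-1}(\lambda_{-a})+e_\nu(\lambda_{-a})\le(\lambda_a+\tau)e_{\nu-1}(\lambda_{-a}).$$

Thus $e_\nu(G)\gtrsim_Pe_\nu(\lambda)\delta_\ell^2(\tau)$, which proves the second assertion. □

### D. Proof of Lemma 4

We replace the rows by normal ones, one at a time, as in Lindeberg's method. Condition on all rows $y_j'$ of $Y$ except the $i$-th. Then $H$ depends on $\zeta_i$ only through $V'\zeta_i$, where $V$ has $n-1$ orthonormal columns whose span contains all $\Sigma^{1/2}y_j$, $j\ne i$. For a Borel set $B'$, a standard normal vector $g$ and $t>0$,

$$P(V'\zeta_i\in B')\le\frac{n-1}{t^2}+K(2\pi)^{(n-1)/2}e^{t^2/2}P(g\in B').$$

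Integrating over the other rows gives the same inequality between the probabilities of $\{H\in B\}$ before and after the replacement. Applying it $n$ times, with suitable values of $t$, proves the lemma. □

### E. Proof of Lemma 5

By Lemma 4 we may assume normality. Write $\theta=\theta_\ell$, $C=\Sigma+\theta\theta'$, $\rho=\sigma_q$ and $\delta=\delta_\ell(\rho)$. Let $D$ be the degree of $\Psi$ in $G$. For a non-negative sequence $s$, define

$$\mathcal N(s)=\max_{\kappa\in\mathcal K}s^\kappa,\qquad\mathcal N[C]=\mathcal N(\sigma_1(C),\sigma_2(C),\dots).$$

The function $\mathcal N$ is symmetric, non-decreasing and homogeneous, and it depends only on the $D$ largest entries of $s$. For non-increasing $s$, the maximum is attained at a non-increasing $\kappa$. By (2), each $\kappa\in\mathcal K$ has at least $q$ positive entries.

Let $\Phi(G)$ be any fixed homogeneous polynomial of degree $D'\le D$ that is unchanged by adding multiples of $I$ to $G$. We define $\mathcal K_\Phi$ and $\mathcal N_\Phi$ in the same way, with $\mathcal N_\Phi=0$ if $\Phi=0$. Since $Q'Q=I$, each $\Psi(\cdot,v)$ is such a polynomial.

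*Step 1: upper bounds.* For any $\theta$ and any $\Sigma\succeq0$ we can write, modulo multiples of $I$,

$$G\equiv\sum_{a\le D}\sigma_a(C)\phi_a\phi_a'+\sigma_{D+1}(C)\sum_{a=D+1}^{D+N}\phi_a\phi_a',\tag{E.1}$$

where every moment of the $\phi_a$ is bounded uniformly in $(p,\theta,\Sigma)$.

To see this, let $(\gamma_a,w_a)$ be the ordered eigenpairs of $C$. For $a\le D$ take $\phi_a=Zw_a/\sqrt{\sigma_a(C)}$, with $0/0=0$. Let $\Pi$ project onto the remaining eigenvectors. The matrix $Z\Pi Z'-\mathrm{tr}(\Pi\Sigma)I$ is quadratic in normal variables, and its second moment is at most a constant times

$$\|\Pi\theta\|^4+\theta'\Pi\Sigma\Pi\theta+\mathrm{tr}\{(\Pi\Sigma\Pi)^2\}\le\sigma_{D+1}(C)^2.$$

Higher moments follow by hypercontractivity. Adding its operator norm times $I$ and factorizing gives (E.1).

By (3), for a fixed number of terms, $\Psi(\sum s_a\phi_a\phi_a',v)$ and its gradient in $(\phi,v)$ are bounded by $\mathcal N(s)$ times a fixed polynomial in the norms of the $\phi_a$ and $v$. Hence, for each fixed $t$,

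$$\sup_{\|v\|\le t}\{|\Psi(G,v)|+\|\nabla_v\Psi(G,v)\|\}=O_P(\mathcal N[C]).\tag{E.2}$$

*Step 2: the case $\theta=0$.* Let $\pi_i$ be the projection onto Hermite polynomials of total degree $i$. We claim that, uniformly in $p$ and $\Sigma\succeq0$,

$$\mathcal N_\Phi[\Sigma]\lesssim\|\pi_{2D'}\Phi(G)\|_{L^2}\le\|\Phi(G)\|_{L^2}\lesssim\mathcal N_\Phi[\Sigma].\tag{E.3}$$

The last bound follows from (E.1). For the first, write $G=\sum\lambda_ag_ag_a'$ and expand $\Phi(G)=\sum_\kappa\lambda^\kappa\psi_\kappa(g)$ as in (3). Different $\kappa$ involve different monomials, and $\pi_{2D'}$ maps these to orthogonal polynomials of norm at least one. Thus

$$\|\pi_{2D'}\Phi(G)\|_{L^2}^2\gtrsim\sum_{\kappa\in\mathcal K_\Phi}\lambda^{2\kappa}.$$

Take $\kappa\in\mathcal K_\Phi$ supported on $\{1,\dots,D\}$ and attaining $\mathcal N_\Phi[\Sigma]$. Put $I_a=\{a,a+D,a+2D,\dots\}$, so that $\sum_{i\in I_a}\lambda_i^2\ge\sigma_a^2/D$. Suppose that $\sum_{i\in I_a}\kappa'_i=\kappa_a$ for all $a\le D$. Setting $\phi_i=\phi_a$ for $i\in I_a$ turns $\psi_{\kappa'}$ into a positive multiple of $\psi_\kappa$, so $\kappa'\in\mathcal K_\Phi$. By the multinomial theorem, the sum of $\lambda^{2\kappa'}$ over these $\kappa'$ is at least $\prod_a(\sigma_a^2/D)^{\kappa_a}/D!$. This proves (E.3).

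Carbery and Wright (2001) showed that a non-zero polynomial $f$ of degree at most $i$, in any number of independent normal variables, satisfies

$$P(|f|\le t\|f\|_{L^2})\le c_0\,i\,t^{1/i}\tag{E.4}$$

with an absolute constant $c_0$. By admissibility, $\mathcal K_{\Psi(\cdot,u)}=\mathcal K$. So $|\Psi(G,u)|\gtrsim_P\mathcal N[\Sigma]$, and (E.2) gives $T^P_\ell=O_P(1)$.

*Step 3: the denominator when $\delta\to\infty$.* Put $L=\delta^{2/3}$, and let $j$ be the number of eigenvalues $\gamma_a>L\rho$. Interlacing gives $\sigma_{q+1}(C)\le\rho$, so $j\le q$ for large $p$. Define

$$w=\sum_{a\le j}\frac{w_a'\theta}{\gamma_a}w_a,\qquad c=w'\theta=w'Cw.$$

Since $\theta'C^{-1}\theta\le1$, we have $c\le1$ and

$$1-\frac1{1+\delta^2}=\theta'(C+\rho I)^{-1}\theta\le c+(1-c)\frac L{1+L}.$$

Thus $1-c\le(1+L)/(1+\delta^2)=O(L^{-2})$, and in particular $j\ge1$. The vector $\tilde u=Zw$ is normal with mean $cu$ and covariance matrix $c(1-c)I$. Hence $\tilde u-u=O_P(1/L)$.

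Let $\Pi$ project onto $w^\perp$. Then $G=Z\Pi Z'+\tilde u\tilde u'/\|w\|^2$. Using (1), and applying (E.2) to both $Z$ and $Z\Pi$, we get

$$\Psi(G,u)=\Psi(Z\Pi Z',\tilde u)+O_P(\mathcal N[C]/L)=O_P(\mathcal N[\Pi C\Pi]+\mathcal N[C]/L).$$

We have $\sigma_a(\Pi C\Pi)\le\sigma_a(C)$ for all $a$. Since $w$ lies in the span of $w_1,\dots,w_j$, we also have $\sigma_a(\Pi C\Pi)=\sigma_{a+1}(C)$ for $a\ge j$. A non-increasing $\kappa\in\mathcal K$ has $\kappa_1,\dots,\kappa_q\ge1$, so

$$\frac{\mathcal N[\Pi C\Pi]}{\mathcal N[C]}\le\prod_{a=j}^q\frac{\sigma_{a+1}(C)}{\sigma_a(C)}=\frac{\sigma_{q+1}(C)}{\sigma_j(C)}\le\frac1L.$$

Therefore $\Psi(G,u)=O_P(\delta^{-2/3}\mathcal N[C])$.

*Step 4: the numerator when $\delta\to\infty$.* It remains to prove $|\Psi(G,v_0)|\gtrsim_P\mathcal N[C]$. It is enough to do so along some further subsequence of any given subsequence.

Take $\Sigma$ diagonal, write $\theta=(\mu_a)$, and put $r_a=\sum_{i\ge a}\mu_i^2/\lambda_a$. Since $\delta^2\le\sum_{a\le q}r_a$, we may assume that $r_j\to\infty$ for some $j\le q$ and that $r_a$ is bounded for $a<j$. Let $b$ be $\theta$ with its first $j-1$ coordinates set to zero. Then $(\theta-b)'\Sigma^{-1}(\theta-b)=O(1)$. So the laws of $Z$ under $\theta$ and $b$ are mutually contiguous, and $C$ is bounded by a constant multiple of $\Sigma+bb'$. We may thus assume $\theta=b$. With $s=\|b\|^2$, we have $b'\Sigma b=o(s^2)$.

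Now let $\Pi$ project onto $b^\perp$. Then $G=s\tilde u\tilde u'+G_0$, where $\tilde u=Zb/s=u+o_P(1)$ and $G_0=Z\Pi Z'$. The rows of $Z\Pi$ are centered with covariance matrix $\Sigma_0=\Pi\Sigma\Pi$. Put $M=\mathcal N(s,\sigma_1(\Sigma_0),\sigma_2(\Sigma_0),\dots)$. By (E.1) for $G_0$ and the gradient bound of Step 1,

$$\Psi(G,v_0)=f+o_P(M),\qquad f=\Psi(suu'+G_0,v_0)=\sum_{i=0}^Df_i,\qquad f_i=s^i\Phi_i(G_0).$$

Here $\Phi_i$ is a fixed homogeneous polynomial of degree $D-i$, unchanged by adding multiples of $I$. Admissibility gives $\mathcal K_{\Phi_i}=\{\kappa:(i,\kappa)\in\mathcal K\}$. Hence $\max_i\|f_i\|_{L^2}\asymp M$ by (E.3).

Moreover, $\pi_{2(D-i)}f_i=\pi_{2(D-i)}(f-\sum_{i'<i}f_{i'})$. So (E.3) and induction on $i$ give $\|f_i\|_{L^2}\lesssim\|f\|_{L^2}$. By (E.4), $|\Psi(G,v_0)|\gtrsim_PM$.

Finally, $C\preceq2\Sigma_0+2(I-\Pi)C(I-\Pi)\preceq2\Sigma_0+4bb'$ for large $p$. Therefore

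$$\sigma_a(C)\le2\min\{2s+\sigma_a(\Sigma_0),\ \sigma_{a-1}(\Sigma_0)\}.$$

This is at most six times the $a$-th largest entry of $(s,\sigma_1(\Sigma_0),\sigma_2(\Sigma_0),\dots)$. Thus $\mathcal N[C]\le6^DM$, which completes the proof. □

### F. Proof of Theorems 2 and 4

Let $\rho$ be $\rho_1$ or $\rho_2$, and let $\delta=\delta(\rho)$. Sufficiency follows from Lemmas 2, 3 and 5 with $\alpha=\delta$.

For necessity, fix a safe rule and a subsequence along which $\delta$ is bounded. We pass to further subsequences freely. Off the subsequence, the models below are completed by normal ones.

*Step 1: the models.* We have $\rho_2\ge\sigma_\nu$. If $\rho_2/\sigma_\nu$ is bounded, then so is $\delta(\rho_1)$, and Theorem 4 reduces to Theorem 2. We may assume that $\lambda_a/\rho$ converges in $[0,\infty]$ for each $a\le\nu$. Let $j$ be the number of non-zero limits. Three cases remain:

- (I) $\rho=\sigma_\nu$ and $j=\nu$.
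- (II) $\rho=\sigma_\nu$ and $j<\nu$.
- (III) $\rho=\rho_2\le\tau$ and $\sigma_\nu=o(\rho)$.

In case (III) we have $m\le j<\nu$, because $\rho^2\le d_n\lambda_m^2+\sigma_\nu^2$ when $m\ge1$. In all cases, $\lambda_a\le\rho$ for $a>j$ and large $p$.

Split $\mu=\mu^++\mu^-$ into the coordinates $a\le j$ and $a>j$. Then

$$\sum_{a\le j}\mu_a^2/\lambda_a=O(1),\qquad\|\mu^-\|^2\le2\rho\delta^2.$$

Choose $b$ supported on $a>j$, with $\|b\|^2=\rho$, such that $\mu^-$ is a non-negative multiple of $b$. Let $t$ be uniform on $[t_0,t_0+1]$, where $t_0\ge\sqrt2\delta$ is a constant. Then $\mu^++tb$ dominates $\mu$ in every coordinate.

Let the columns of $\mathcal E$ be $\sqrt{\lambda_a}W_ag_a$, with independent $g_a\sim N_n(0,I)$. In case (III) and for $a\ge\nu$, take $W_a=W=\mathrm{diag}(w_1,\dots,w_n)$. Here the $w_i$ are i.i.d. with a fixed density on $[1/2,2]$ and $Ew_i^2=1$. Otherwise take $W_a=I$. With $\eta\sim N_n(0,I)$ and all these variables independent, define

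$$Y_{\rm null}=\eta b'+\mathcal E,\qquad Y_{\rm alt}=x(\mu^++tb)'+\mathcal E.$$

The first is a model with $\theta_\ell=0$ and covariance matrix $\mathrm{diag}(\lambda)+bb'$. For fixed $t$, the second dominates the profile. The errors are normal in cases (I) and (II). In case (III) they satisfy A2, since given $w_i$ a standardized row is normal with covariance matrix at least $I/4$.

*Step 2: reduction to $G$.* This is the Hunt–Stein averaging argument. For $Y^0=Y_{\rm null}$ or $Y_{\rm alt}$, apply the rule to $Y^0O'+X_-B$. Here $O$ is Haar distributed and $B$ has i.i.d. $N(0,M^2)$ entries. These data are equivalent to the pair

$$\big(Q'Y^0O',\ B+(X_-'X_-)^{-1}X_-'Y^0O'\big).$$

For fixed $p$, its total variation distance from $(Q'Y^0O',B)$ tends to zero as $M\to\infty$. Given $G$, the matrix $Q'Y^0O'$ is uniform on $\{Z:ZZ'=G\}$.

Hence, if $M=M_p$ is large enough, there is a function $\varphi(G)\in[0,1]$ such that the average probability of selecting $\ell$ is $E\varphi(G)+o(1)$ in both models. Safety applies to every sequence $(O,B)$, so $E_{\rm null}\varphi\to0$. It suffices to show that $E_{\rm alt}\varphi\to0$, since some value of $(t,O,B)$ does no better than the average.

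Let $P_h$ be the law of $G$ when $Y=(tx+h)b'+\mathcal E$, for $h\in\mathbb R^n$. The shift $x\mu^{+\prime}$ affects only normal columns and has bounded Mahalanobis length. By contiguity it therefore suffices to show that $P_0\varphi\to0$.

If $h$ is uniform on a fixed ball about zero, the density of $tx+h$ is bounded by a multiple of that of $\eta$. So the average of $P_h\varphi$ over any such ball tends to zero. A diagonal argument gives $h_p\to0$ with $P_{h_p}\varphi\to0$. It remains to prove

$$\|P_{h_p}-P_0\|_{TV}\to0.\tag{F.1}$$

We use the stratification method of Davydov *et al.* (1998).

*Step 3: a finite-dimensional perturbation.* In case (III) and for $a\ge\nu$, put $\beta_a=0$ and $\pi_a=\rho/\tau$. Otherwise put $\beta_a=\min(\lambda_a/\rho,\rho/\lambda_a)$ and $\pi_a=0$. These numbers lie in $[0,1]$. Since $\rho\ge\sigma_\nu$,

$$\sum_a\beta_a^2\Big(1+\frac{b_a^2}{\lambda_a}\Big)\le\nu+1,\qquad\sum_a(\beta_a+\pi_a)\lambda_a\le(\nu+1)\rho,\qquad\sum_ab_a^2\lambda_a\le\rho^2.\tag{F.2}$$

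Let $z=(\Gamma,\Delta,s)$ consist of an $n\times n$ matrix, a diagonal matrix and a scalar. Let $Y(z,h)$ have columns

$$y_a(z,h)=(I+\beta_a\Gamma)\big\{b_a((t+s)x+h)+\sqrt{\lambda_a}(W_a+\pi_a\Delta)g_a\big\}.$$

As $z\to0$, the total variation distance between the laws of $Y(z,h)$ and $Y(0,h)$ tends to zero, uniformly in $p$ and $\|h\|\le1$. Indeed, given $(t,W)$, the matrix $\Gamma$ acts on independent normal columns, and the Kullback–Leibler divergence is $O(\|\Gamma\|^2)$ by (F.2). The parameters $(s,\Delta)$ merely translate the fixed density of $(t,W)$.

Consider the random polynomial maps

$$f_h(z)=\rho^{-1}Q'\{Y(z,h)Y(z,h)'-Y(0,0)Y(0,0)'\}Q.$$

Their coefficients in $(z,h)$ are bounded linear combinations of entries of

$$\rho^{-1}\sum_ac_a\lambda_ag_ag_a',\qquad\rho^{-1}\sum_a\bar c_ab_a\sqrt{\lambda_a}g_a,\qquad\rho^{-1}\sum_a\bar c_ab_a^2,$$

with constants $0\le c_a\le\beta_a+\pi_a$ and $0\le\bar c_a\le1$. By (F.2) they are tight. So are

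$$A=\rho^{-1}\sum_a\beta_ay_a(0,0)y_a(0,0)',\qquad\xi=\rho^{-1}\mathcal Eb.$$

By passing to a subsequence and using Skorokhod's representation, we may assume that all these variables converge almost surely, jointly with $(t,W,g_1,\dots,g_j)$. We keep the same symbols for the limits. Then $f_0$ and $f_{h_p}$ converge to the same polynomial map $f$, and $t$ remains independent of $(g_1,\dots,g_j,\xi)$.

*Step 4: the derivative of $f$ at zero is almost surely surjective.* This derivative is

$$(\Gamma,\Delta,s)\mapsto Q'\{\Gamma A+A\Gamma'+2\Delta W+s(2txx'+x\xi'+\xi x')\}Q,$$

where the term $2\Delta W$ is present only in case (III). For that term we used $\sigma_\nu/\tau\to0$, which gives, in probability,

$$\tau^{-1}\sum_{a\ge\nu}\lambda_ag_ag_a'\to I,\qquad\tau^{-1}\sum_{a\ge\nu}b_a\sqrt{\lambda_a}g_a\to0.$$

Let a symmetric $\bar S$ be orthogonal to the range, and put $S=Q\bar SQ'$. Then

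$$SX_-=0,\qquad SA=0,\qquad t\,x'Sx+x'S\xi=0,\tag{F.3}$$

and in case (III) the diagonal of $S$ vanishes.

In case (II), $\lambda_\nu/\rho\to0$. The terms $a\ge\nu$ of $A$ then converge to $I$, so $A\succeq I$ and $S=0$.

In cases (I) and (III), $A\succeq c\sum_{a\le j}g_ag_a'$ for some $c>0$. Hence $S$ lies in the space $\mathcal S$ of symmetric matrices that annihilate $X_-,g_1,\dots,g_j$ and, in case (III), have zero diagonal. The functional $S\mapsto x'Sx$ is almost surely injective on $\mathcal S$. In case (I) this holds because $(X,g_1,\dots,g_\nu)$ is non-singular. In case (III) it follows from A3(b) and $j\ge m$.

Thus $\dim\mathcal S\le1$. Since $t$ has a density and is independent of $(\mathcal S,\xi)$, the last equation of (F.3) almost surely forces $S=0$.

*Step 5: conclusion.* Let $z$ be uniform on a ball of radius $\epsilon$ about zero, independently of everything else. Since $f$ is polynomial, Step 4 shows that its derivative is surjective at almost every $z$. Near such a point, complete $f$ by linear coordinates to a diffeomorphism. The maps $f_0$ and $f_{h_p}$, completed by the same coordinates, converge to it in $C^1$. The change of variables formula and Scheffé's lemma give convergence of the image measures in total variation on each small ball.

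Finitely many disjoint such balls cover all but an arbitrarily small part of the range of $z$. Hence, given the coefficients, the laws of $f_0(z)$ and $f_{h_p}(z)$ both converge in total variation to that of $f(z)$. By dominated convergence, the laws of $G$ computed from $Y(z,0)$ and from $Y(z,h_p)$ are asymptotically equal in total variation.

By Step 3, these two laws differ from $P_0$ and $P_{h_p}$ by amounts that tend to zero with $\epsilon$, uniformly in $p$. This proves (F.1). □
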